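# Which States Populate an Extremal Ray? Rigidity of Typical Stabilizer Entropies in Prime Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Up to simple exceptions, states on isolated extremal rays of the quantum entropy cone have flat marginal spectra. Stabilizer states have flat spectra too. We ask whether the entropy vector of a stabilizer state spans an extremal ray, and which other states lie on that ray.

Fix a prime $p$ and let $N$ be sufficiently large. We answer both questions for all but a fraction $2^{-N/4}$ of the pure stabilizer states of $N$ qudits of dimension $p$. The ray is extremal, and every pure state on it, in any finite local dimensions, is a stabilizer state up to local isometries. The equivalence classes of these states are in bijection with the isometry classes of nondegenerate symmetric bilinear forms over $\mathbb F_p$.

In particular, almost every qubit stabilizer state is determined among all finite-dimensional pure states, up to local isometries, by its subsystem entropies. Almost every graph is determined up to local complementation by its cut-rank function.

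# 1 Introduction

## 1.1 Motivation

An entropy vector usually says little about the state it comes from. On extremal rays it says more. Majenz showed that a state on an isolated extremal ray has flat marginal spectra, unless the ray is the GHZ ray or comes from fewer parties [1, Chapter 5]. On such a ray the entropies determine all marginal *spectra*. It is natural to ask whether they also determine the *state*.

The obvious test case is the other main object of [1], the stabilizer states. Their entropies have been studied as an inner approximation of the entropy cone [1, 3, 4]. Here we reverse the direction: we take the entropy vector of a stabilizer state and look for all quantum states on its ray.

Small examples are discouraging. The GHZ ray carries a continuum of states. The ray of four-party absolutely maximally entangled states carries infinitely many inequivalent states in every local dimension $d\ge4$ [7]. Even two qubit graph states can have equal entropies without being locally equivalent [10]. We show that this behaviour is not typical.

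## 1.2 Goals and Results

Pure stabilizer states of $N$ qudits of prime dimension $p$ are described by Lagrangian subspaces $L\subset(\mathbb F_p^2)^N$. Their entropy vector is $(\log p)\,v_L$ for an integer vector $v_L$. Our results hold under a combinatorial condition on $L$, which we call *richness*.

**Typical stabilizer states.**

- Theorem 3.5 shows that for $N\ge N_0(p)$, all but a fraction $2^{-N/4}$ of the Lagrangian subspaces are rich. The threshold given by the proof is very large.

**Geometry.**

- Corollary 4.2 shows that for rich $L$, the vector $v_L$ spans an extremal ray of the quantum entropy cone.

**States on the ray.**

- Theorem 5.7, the main result, classifies all finite-dimensional pure states with entropy vector $t\,v_L$, for rich $L$ and $t>0$. They exist exactly when $t=k\log p$ with $k$ a positive integer. Up to local isometries, they correspond to the isometry classes of nondegenerate symmetric bilinear forms on $\mathbb F_p^k$.
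- Corollary 5.8 counts them. There is one class if $p=2$ and $k$ is odd, and there are two otherwise.
- Corollary 5.9 shows that the cut-rank function determines almost every graph up to local complementation.

**Earlier work.** Beyond the flatness theorem of [1], Christandl, Durhuus and Wolff [5] exclude small entropy vectors on certain faces. Song and Cao [6] study arithmetic restrictions on the local dimension for an eight-party entropy vector attached to the Fano plane.

Stabilizer states are known to be determined by suitable reduced density matrices [8]. Many of them are also known to be locally Clifford equivalent as soon as they are locally unitarily equivalent [9]. We take the use of minimal supports from that work. In our setting, however, neither the marginals nor the local dimensions are given, and the competing state is arbitrary.

The classical models for our results are the extremality of connected matroids [11] and Matúš's discovery that the entropies of some matroids force a group structure [12]. To our knowledge, neither extremality nor entropic rigidity was known for typical stabilizer states.

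## 1.3 Overview

Chapter 2 collects the background. Chapter 3 defines richness and proves that it is typical. The later chapters use only its Section 3.1 and Theorem 3.5. Chapter 4 proves extremality and flatness.

Chapter 5 reconstructs the stabilizer group from the entropies. Its central step regards the marginal on a minimal support as a vector in a tensor product of operator spaces. This vector turns out to be a GHZ state, and its terms are product unitaries that fix the original state.

## 1.4 Conventions

- Hilbert spaces are finite-dimensional, and $\log$ has base two.
- Elements of $[N]=\{1,\dots,N\}$ are called *sites*. We write $I^c$, $I+i$ and $I-i$ for $[N]\setminus I$, $I\cup\{i\}$ and $I\setminus\{i\}$.
- A density operator is *flat* if its nonzero eigenvalues are equal.
- $\tau$ denotes the normalized trace.
- Two pure states are *equivalent* if they differ by local unitaries between the supports of their one-site marginals.

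# 2 Background

## 2.1 The Quantum Entropy Cone

Let $\psi\in\mathcal H_1\otimes\dots\otimes\mathcal H_N$ be a unit vector with marginals $\rho_I$. Its entropy vector is the function $I\mapsto S(\rho_I)$. The closure of the set of these vectors is a convex cone [2], which purification identifies with the quantum entropy cone $\overline\Gamma_{N-1}$. It is contained in the *von Neumann cone*, which consists of the functions $w$ with

$$w(\emptyset)=0,\qquad w(I)=w(I^c),\qquad w(I)+w(J)\ge w(I\cap J)+w(I\cup J).$$

A pair $(I,J)$ is *modular* for $w$ if the last inequality is an equality.

Let $P_I$ be the support projector of $\rho_I$, and let $Q_I=-\log\rho_I$ on that support.

**Lemma 2.1.** *If $(I,J)$ is modular for the entropy vector of $\psi$, then*

$$P_IP_J=P_JP_I=P_{I\cup J},\qquad (Q_I+Q_J-Q_{I\cap J}-Q_{I\cup J})\psi=0.$$

*Proof.* Put $A=I\setminus J$ and $C=J\setminus I$. By the structure theorem for equality in strong subadditivity [13], there are decompositions

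$$\mathcal H_{I\cap J}=\bigoplus_x\mathcal H_{x'}\otimes\mathcal H_{x''},\qquad \rho_{I\cup J}=\bigoplus_xq_x\,\rho_{Ax'}\otimes\rho_{x''C}.$$

The blocks of $\rho_I$, $\rho_J$ and $\rho_{I\cap J}$ are $q_x\rho_{Ax'}\otimes\rho_{x''}$, $q_x\rho_{x'}\otimes\rho_{x''C}$ and $q_x\rho_{x'}\otimes\rho_{x''}$. Both identities follow block by block. ∎

## 2.2 Stabilizer States

Let $V=(\mathbb F_p^2)^N$ carry the standard symplectic form $\omega(x,y)=\sum_i\omega(x_i,y_i)$. Fix a Lagrangian subspace $L=L^\omega$, and call its elements *words*. The *support* of $x\in V$ is $\underline x=\{i:x_i\ne0\}$, and its *weight* is $|\underline x|$.

Let $V_I$ be the space of vectors supported in $I$, with coordinate projection $\pi_I$. Put

$$L_I=L\cap V_I,\qquad \ell(I)=\dim L_I,\qquad v(I)=v_L(I)=|I|-\ell(I).$$

Since $L_I^\omega=L+V_{I^c}$, we have

$$\pi_IL=L_I^\omega\cap V_I. \tag{2.1}$$

Let $B$ be a nondegenerate symmetric bilinear form on $G=\mathbb F_p^k$. Then $\omega\otimes B$ is a symplectic form on $\mathbb F_p^2\otimes G$, also for $p=2$. By the finite Stone–von Neumann theorem, this group has an irreducible projective unitary representation with

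$$W(x)W(y)=\zeta^{(\omega\otimes B)(x,y)}\,W(y)W(x),\qquad\zeta=e^{2\pi \mathrm i/p}.$$

The representation has dimension $p^k$ and is unique up to phases and unitary conjugation.

Place one copy at each site. The subspace $L\otimes G\subset V\otimes G$ is Lagrangian. So its Weyl operators have one-dimensional joint eigenspaces, which are permuted transitively by the Weyl operators of $V\otimes G$. This defines a stabilizer state $\psi_{L,B}$ up to equivalence. For $B=(1)$ it is the usual stabilizer state $\psi_L$.

As $(L\otimes G)_I=L_I\otimes G$, the entropy formula for stabilizer states [3, 4] gives

$$S(\rho_I)=k\log p\cdot v_L(I)\qquad\text{for the state }\psi_{L,B}. \tag{2.2}$$

# 3 Typical Stabilizer States

## 3.1 Rich Subspaces

A *circuit* is a nonzero word $g$ with $\ell(\underline g)=1$. Then $\ell$ vanishes on all proper subsets of $\underline g$. If $g$ and $h$ are linearly independent circuits, neither support contains the other, so $\ell(\underline g\cap\underline h)=0$.

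We call two linearly independent circuits *adjacent* if $\ell(\underline g\cup\underline h)=2$. In that case $(\underline g,\underline h)$ is modular for $v$.

**Definition 3.1 (Rich Subspace).** $L$ is *rich* if all nonzero words have weight at least five, and there is a set $\mathcal C$ of circuits, closed under nonzero scalars, with the following properties.

- **(R1)** $\mathcal C$ spans $L$, and any prescribed values on at most three sites are taken by some member of $\mathcal C$.
- **(R2)** Given $g\in\mathcal C$ and prescribed values on at most four sites of $\underline g$, some $h\in\mathcal C$ takes these values, is adjacent to $g$, and satisfies $g+h\in\mathcal C$.
- **(R3)** If $g,g'\in\mathcal C$ agree on a two-element set $T\subset\underline g$, they are joined by a chain of successively adjacent members of $\mathcal C$ that all agree on $T$.
- **(R4)** For every circuit $g\notin\mathcal C$, there is a word of smaller weight whose support meets $\underline g$ in exactly one site.

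## 3.2 Almost All Subspaces Are Rich

In this section $p$ is fixed and $N$ is sufficiently large. Put

$$q=p^{-2},\quad\varepsilon=\frac{q^2}{40p},\quad\eta=\frac{q^2\varepsilon}{128p},\quad\lambda=\frac12-\frac q4,\quad m=\Big\lfloor\big(\tfrac12-\varepsilon\big)N\Big\rfloor .$$

Consider three kinds of families of subspaces of $V$.

- **(F1)** For each set $A$ with $|A|\ge(\frac12+\eta)N$: the lines spanned by vectors with at most $\sqrt N$ nonzero sites in $A$.
- **(F2)** For each pair $E\subset A$ with $|E|\ge\varepsilon N$ and $|A|\le(\frac12+2\eta)N$: the planes in $V_A$ that vanish identically on at least $q|E|/2$ sites of $E$.
- **(F3)** For each set $I$ with $|I|>m$: the lines spanned by vectors of weight greater than $m$ whose support meets $I$ in exactly one site.

There are too many families for $L$ to avoid them all. It does, however, contain only boundedly many independent members of each.

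**Lemma 3.2.** *There is an $r=r(p)$ such that, with probability at least $1-2^{-N/4}$, a uniformly random Lagrangian $L$ has the following properties.*

1. *All nonzero words have weight greater than $N/10$.*
2. *$L$ does not contain a direct sum of $r$ members of any one family.*

*Proof.* We claim that for some $\kappa=\kappa(p)>0$, each family of $\delta$-dimensional subspaces has at most $p^{\delta N}e^{-\kappa N}$ members.

A family (F1) has at most $p^{(1-2\eta)N}e^{o(N)}$ members.

For (F2), a uniformly random pair of vectors vanishes at a given site with probability $q^2\le q/4$. Hoeffding's inequality bounds the size of the family by $p^{(2+8\eta)N}e^{-q^2\varepsilon N/8}$, and $8\eta\ln p\le q^2\varepsilon/16$.

For a nonempty family (F3), we have $m\le|I^c|\le(\frac12+\varepsilon)N$. The vectors in question vanish on at most $|I^c|-m\le q|I^c|/2$ sites of $I^c$. Hoeffding's inequality gives the bound $Np^2\,p^{(1+2\varepsilon)N}e^{-q^2N/5}$, and $2\varepsilon\ln p\le q^2/20$. This proves the claim.

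There are $\prod_{i=1}^N(p^i+1)$ Lagrangians. A fixed $j$-dimensional subspace lies in $\prod_{i=1}^{N-j}(p^i+1)$ of them if it is isotropic, and in none otherwise. So it lies in $L$ with probability at most $p^{-jN+j^2}$.

Take an integer $r\ge3/\kappa$. There are at most $3^{N+1}$ families, so property 2 fails with probability at most $3^{N+1}p^{4r^2}e^{-3N}$. The expected number of nonzero words of weight at most $N/10$ is at most $2^{0.47N}p^{N/5}p^{1-N}=O(2^{-0.33N})$. ∎

For the rest of the section, fix an $L$ with these two properties. By (F1), $\ell(J)<r$ whenever $|J|\le m$. Call a set $A$ *free* if every nonzero word has more than $\sqrt N$ nonzero sites in $A$.

**Lemma 3.3.** *Every set of size $m$ lies in a free set $A$ with $(\frac12+\eta)N\le|A|\le(\frac12+2\eta)N$. If $A$ is free and $Z\subset A$ has at most $\sqrt N$ elements, then $\pi_ZL_A=V_Z$.*

*Proof.* Enlarge the given set to a set $A_0$ of size $\lceil(\frac12+\eta)N\rceil$. By (F1), fewer than $p^r$ nonzero words have at most $\sqrt N$ nonzero sites in $A_0$. For each of them, add $\lfloor\sqrt N\rfloor+1$ sites of its support. The resulting set is free.

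If $\pi_ZL_A\ne V_Z$, some nonzero $z\in V_Z$ is orthogonal to $L_A$. By (2.1), $z=\pi_Af$ for a word $f$, which contradicts freeness. ∎

The next lemma provides all the circuits we need.

**Lemma 3.4 (Extension).** *Let $|J|=m$ and $D\subset[N]$, and prescribe values on a set $Z\subset J$ with $|Z|\le2r+4$. Then some word $h\notin L_J$ takes these values and satisfies:*

1. *$L_{J\cup\underline h}=L_J\oplus\mathbb F_ph$.*
2. *Every element of $h+L_J$ is a circuit of weight at most $\lambda N$.*
3. *$|D\cap\underline h|\le(1-q)|D\cap J|+2\varepsilon N$.*

*Proof.* Take $A\supset J$ from Lemma 3.3 and put $E=A\setminus J$. Call a plane in $L_A$ *thin* if it belongs to the family (F2) of $E\subset A$. Let $\Sigma$ be a maximal direct sum of $L_J$ and thin planes. It involves fewer than $r$ planes, and every thin plane meets it nontrivially.

Since $\Sigma\cap V_J=L_J$, there is a set $Z'\subset E$ of at most $2r$ sites such that the elements of $\Sigma$ vanishing on $Z'$ lie in $L_J$.

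Choose $h$ uniformly among the words in $L_A$ that take the prescribed values on $Z$ and vanish on $Z'$. By Lemma 3.3 such words exist, and their values at the other sites of $A$ are uniform and pairwise independent. Hence, for fixed $s\in L_J$ and $X\subset A$, Chebyshev's inequality gives

$$\Big|\,\#\{i\in X:(h+s)_i=0\}-q|X|\,\Big|\le N^{2/3} \tag{3.1}$$

with probability $1-O(N^{-1/3})$. As $|L_J|<p^r$, we can fix an $h$ for which (3.1) holds for all $s\in L_J$ and for the sets $X=A$, $X=E$, $X=D\cap J$ and $X=\underline{s'}$, $s'\in L_J$.

The case $X=E$ shows that $h\notin L_J$. The case $X=D\cap J$ gives assertion 3, since $|E|+N^{2/3}\le2\varepsilon N$.

For assertion 1, let $h'\in L_{J\cup\underline h}$ be independent of $h$. The plane spanned by $h$ and $h'$ vanishes at every zero of $h$ in $E$, so it is thin. It therefore contains a nonzero element of $\Sigma$. This element vanishes on $Z'$, so it lies in $L_J$. Thus $h'\in L_J\oplus\mathbb F_ph$.

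For assertion 2, the case $X=A$ gives the weight bound. By assertion 1, a word supported inside the support of $h+s$ has the form $c(h+s)+s'$ with $s'\in L_J$. Then $s'$ is supported there too. If $s'\ne0$, then $|\underline{s'}|>N/10$, so (3.1) shows that $h+s$ vanishes somewhere on $\underline{s'}$. Hence $s'=0$. ∎

**Theorem 3.5.** *For every prime $p$ and all $N\ge N_0(p)$, all but a fraction $2^{-N/4}$ of the Lagrangian subspaces of $(\mathbb F_p^2)^N$ are rich.*

*Proof.* Let $L$ be as above, and let $\mathcal C$ be the set of circuits of weight at most $m$.

*(R1).* Lemma 3.4 provides circuits with prescribed values. It also writes every word $s$ of weight at most $m$ as a difference $(h+s)-h$ of members of $\mathcal C$. It remains to show that such words span $L$.

Take a free set $A$ from Lemma 3.3. Then $L_{A^c}=0$, so $\pi_{A^c}L=V_{A^c}$ by (2.1). It follows that $L=\sum_{j\notin A}L_{A+j}$. Each set $A+j$ is free. By Chebyshev's inequality, more than half of the elements of $L_{A+j}$ have weight at most $m$, so these elements span $L_{A+j}$.

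*(R2).* Choose $J\supset\underline g$ of size $m$. There is a set $Z_g\subset J\setminus\underline g$ of fewer than $r$ sites such that the only elements of $L_J$ vanishing on $Z_g$ are the multiples of $g$. Apply Lemma 3.4, prescribing in addition that $h$ vanish on $Z_g$. By assertion 1, $g$ and $h$ span $L_{\underline g\cup\underline h}$. By assertion 2, both $h$ and $g+h$ lie in $\mathcal C$.

*(R3).* All circuits in this step are chosen to agree with $g$ on $T$. After replacing $g'$ by an adjacent circuit as above, we may assume $|\underline{g'}|\le\lambda N$. We use induction on $n=|\underline g\setminus\underline{g'}|$.

If $|\underline g\cup\underline{g'}|\le m$, choose $J$ containing both supports and prescribe zeros on $Z_g\cup Z_{g'}$. This gives a circuit adjacent to both $g$ and $g'$.

Otherwise $n>m-\lambda N\ge qN/8$. Choose $J$ of size $m$ with $\underline g\subset J\subset\underline g\cup\underline{g'}$, and let $D=(\underline{g'})^c$. The construction for (R2) gives an $h$ adjacent to $g$ with

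$$|\underline h\setminus\underline{g'}|\le(1-q)n+2\varepsilon N<n.$$

*(R4).* Let $g$ be a circuit of weight greater than $m$. For $i\in\underline g$, the vector $\pi_ig$ is orthogonal to $L_{\underline g}=\mathbb F_pg$. By (2.1), there is a word $f^i$ with $\pi_{\underline g}f^i=\pi_ig$. These words are linearly independent, and there are more than $r$ of them. By (F3), one of them has weight at most $m$. ∎

# 4 Extremal Rays and Flat Spectra

From now on, $L$ is any rich Lagrangian and $v=v_L$.

**Proposition 4.1.** *Let $w$ be a real set function with $w(\emptyset)=0$ and $w(I)=w(I^c)$. If every pair that is modular for $v$ is modular for $w$, then $w$ is a multiple of $v$.*

*Proof.* For $i\notin K$, write $\partial_iw(K)=w(K+i)-w(K)$. The quantity

$$\partial_iv(K)=1-\dim\pi_iL_{K+i}\in\{1,0,-1\}$$

is nonincreasing in $K$ and equals $1$ at $K=\emptyset$. The hypotheses give

$$\partial_iw(K)=\partial_iw(K')\quad\text{if }K\subset K'\text{ and }\partial_iv(K)=\partial_iv(K'), \tag{4.1}$$

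$$\partial_iw\big((K+i)^c\big)=-\partial_iw(K). \tag{4.2}$$

Consequently, $\partial_iv(K)=\pm1$ implies $\partial_iw(K)=\pm w(i)$. In particular, $w(I)=\sum_{i\in I}w(i)$ if $\ell(I)=0$.

*Single sites.* Let $i\ne j$. By (R1) and (R2), there are adjacent circuits $g,h$ whose values are linearly independent both at $i$ and at $j$. For $Y=\underline g\cup\underline h$ we have $\ell(Y-i)=0$ and $\partial_iv(Y-i)=-1$. Thus $w(Y)=\sum_{l\in Y}w(l)-2w(i)$. The same formula holds with $j$ in place of $i$, so $w(i)=w(j)$.

After subtracting a multiple of $v$, we may assume that $w(i)=0$ for all $i$. Then $\partial_iw(K)=0$ whenever $\partial_iv(K)\ne0$, and $w(I)=0$ whenever $\ell(I)=0$.

*Members of $\mathcal C$.* Let $g\in\mathcal C$ and $i\in\underline g$. Take $h$ from (R2) with $h_i\notin\mathbb F_pg_i$. The circuits $g$, $h$ and $g+h$ are pairwise adjacent, and any two of their supports have the same union $Y$. As above, $w(Y)=0$. By modularity, the values of $w$ on any two of the three supports sum to zero. Hence $w(\underline g)=0$.

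*General sets.* Suppose that $I$ is a set of least size with $w(I)\ne0$. For each $i\in I$ we have $\partial_iw(I-i)\ne0$, so $\dim\pi_iL_I=1$.

If $\ell(I)\ge2$, some word in $L_I$ vanishes at a site $j\in I$ and is nonzero at a site $i\in I$. Then $\partial_iv(I-i-j)=0$, and (4.1) gives $w(I)=\partial_iw(I-i-j)=0$, a contradiction.

Therefore $I=\underline g$ for a circuit $g\notin\mathcal C$. Take $f$ from (R4), with $\underline f\cap I=\{i\}$. Then $\underline f-i\subset I^c$, and

$$0=\partial_iv(I^c)\le\partial_iv(\underline f-i)\le0.$$

By (4.2), (4.1) and the minimality of $I$,

$$w(I)=\partial_iw(I-i)=-\partial_iw(I^c)=-\partial_iw(\underline f-i)=0.$$

This is again a contradiction. ∎

**Corollary 4.2.** *For rich $L$, the vector $v_L$ spans an extremal ray of both the von Neumann cone and the quantum entropy cone.*

*Proof.* The ray lies in both cones by (2.2). If $v=w+w'$ in the von Neumann cone, then every pair that is modular for $v$ is modular for $w$ and for $w'$. Now apply Proposition 4.1. ∎

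The next statement is the flatness phenomenon of [1]. For our rays it has a short direct proof.

**Proposition 4.3.** *If $\psi$ has entropy vector $t\,v$ with $t>0$, then $t=\log d$ for an integer $d\ge2$, and $\rho_I=d^{-v(I)}P_I$ for all $I$.*

*Proof.* Put $\chi_I=Q_I\psi$. The Schmidt decomposition gives $\chi_I=\chi_{I^c}$. By Lemma 2.1, Proposition 4.1 applies to every real coordinate of $I\mapsto\chi_I$. Thus $\chi_I=v(I)\chi_{\{1\}}$.

In particular, $(Q_{\{1\}}-Q_{\{2\}})\psi=0$. Since $v(\{1,2\})=2$, we also have $\rho_{\{1,2\}}=\rho_{\{1\}}\otimes\rho_{\{2\}}$. So each nonzero eigenvalue of $\rho_{\{1\}}$ equals each nonzero eigenvalue of $\rho_{\{2\}}$, and $\rho_{\{1\}}$ is flat, say of rank $d$. It follows that $Q_I\psi=v(I)\log d\cdot\psi$ for every $I$. ∎

# 5 The States on the Ray

Throughout this chapter, $L$ is rich and $\psi$ has entropy vector $(\log d)\,v$ with $d\ge2$. We replace each $\mathcal H_i$ by the support of its marginal, so that $\dim\mathcal H_i=d$. If $\ell(I)=0$, then $\rho_I$ is maximally mixed, and hence

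$$\langle a\psi,b\psi\rangle=\tau(a^\dagger b)\qquad\text{for all }a,b\in\operatorname{End}(\mathcal H_I). \tag{5.1}$$

An operator on such a set is therefore determined by its action on $\psi$.

## 5.1 Commuting Projections

Let $\mathcal E_I=\operatorname{End}(\mathcal H_I)\psi$, and let $e_I$ be the orthogonal projection onto this subspace of the global Hilbert space.

**Lemma 5.1.** *If $(I,J)$ is modular for $v$, then $e_Ie_J=e_{I\cap J}$. In particular, $\mathcal E_I\cap\mathcal E_J=\mathcal E_{I\cap J}$.*

*Proof.* Let $a$ act on $I$ and $b$ on $J$. By Lemma 2.1 and Proposition 4.3,

$$\langle a\psi,b\psi\rangle=d^{-v(I\cup J)}\operatorname{tr}(P_Ia^\dagger bP_J)=\langle a\psi,c\psi\rangle,\qquad c=d^{\,v(I)-v(I\cup J)}\operatorname{tr}_{J\setminus I}(bP_J).$$

The operator $c$ acts on $I\cap J$, so $e_I\mathcal E_J\subset\mathcal E_{I\cap J}$. Since $\mathcal E_{I\cap J}\subset\mathcal E_I\cap\mathcal E_J$, the claim follows. ∎

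**Lemma 5.2.** *Let $g\in\mathcal C$, and let $T\subset\underline g$ have one or two elements.*

1. *If $h\in\mathcal C$ is adjacent to $g$ and agrees with $g$ on $T$, then $e_{\underline g\setminus T}\,e_T=e_{\underline h\setminus T}\,e_T$.*
2. *The projections $e_{\underline g\setminus T}$ and $e_T$ commute.*

*Proof.* For assertion 1, put $Y=\underline g\cup\underline h$. The space $L_{Y\setminus T}$ is spanned by $g-h$, so the pair $(Y\setminus T,\underline g)$ is modular. Hence

$$e_{Y\setminus T}\,e_T=e_{Y\setminus T}\,e_{\underline g}\,e_T=e_{\underline g\setminus T}\,e_T.$$

The same holds with $h$ in place of $g$.

For assertion 2, let $\xi\in e_{\underline g\setminus T}\mathcal E_T$. We construct successively adjacent circuits $g^0=g,g^1,\dots$ in $\mathcal C$ that agree on $T$. Write $Y_s$ for the support of $g^s$, and put $I_s=Y_0\cap\dots\cap Y_s$. By assertion 1, $\xi\in\mathcal E_{Y_s}$ for every $s$. We arrange that also $\xi\in\mathcal E_{I_s}$, which is clear for $s=0$.

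Suppose that $I_s\ne T$. Pick $j\in I_s\setminus T$. If $s\ge1$, pick also $j'\in Y_s\setminus I_s$, which is possible because $Y_s\not\subset Y_{s-1}$. By (R2), we can choose $g^{s+1}$ to vanish at the picked sites.

The pair $(Y_s,Y_{s+1})$ is modular, so $\xi\in\mathcal E_{Y_s\cap Y_{s+1}}$. For $s=0$ this is the claim. For $s\ge1$, both $I_s$ and $Y_s\cap Y_{s+1}$ lie in $Y_s-j'$, where $\ell$ vanishes. They therefore form a modular pair, and $\xi\in\mathcal E_{I_{s+1}}$.

The sets $I_s$ decrease strictly until they reach $T$, so $\xi\in\mathcal E_T$. Thus $e_{\underline g\setminus T}\,e_T=e_T\,e_{\underline g\setminus T}\,e_T$ is self-adjoint. ∎

## 5.2 Product Symmetries

We need a description of the flat states on the GHZ ray. It is a special case of the structure of doubly Markov states found in [14], and we include a proof.

**Lemma 5.3.** *Let $\Phi$ be a pure state of at least four parties whose one-party and two-party marginals are all flat of rank $d$. Then $\Phi=d^{-1/2}\sum_{\gamma=1}^d\bigotimes_i\phi_i(\gamma)$ for orthonormal families $(\phi_i(\gamma))_\gamma$.*

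*Proof.* Restrict each party to its support, and denote the support projectors of the marginals by $\Pi_J$. For $i\in J$ and $j\notin J$, strong subadditivity gives $S(J+j)-S(J)\le S(ij)-S(i)=0$. The complement of a single party has entropy $\log d$, so all nonempty proper subsets have entropy $\log d$.

By Lemma 2.1, $\Pi_{ij}\Pi_{il}=\Pi_{ijl}$ for all distinct $i,j,l$. Flatness gives $\operatorname{tr}_j\Pi_{ij}=\mathbb 1$. Therefore

$$\Pi_{il}=\operatorname{tr}_j\Pi_{ijl}=\operatorname{tr}_j(\Pi_{ij}\Pi_{jl}).$$

Let $\mathcal D_i^j$ be the span of the factors at party $i$ in an operator Schmidt decomposition of $\Pi_{ij}$. The last formula shows that $\mathcal D_i^l\subset\mathcal D_i^j$, so this space does not depend on $j$. It is closed under adjoints. Its elements commute with each other, because $\Pi_{ij}$ commutes with $\Pi_{il}$.

In suitable local bases, all $\Pi_{ij}$ are therefore diagonal. Their partial traces are identities, so after relabelling, $\Pi_{1j}=\sum_\gamma|\gamma\gamma\rangle\langle\gamma\gamma|$ for every $j\neq 1$. Hence $\Phi=\sum_\gamma c_\gamma|\gamma\cdots\gamma\rangle$, and flatness gives $|c_\gamma|=d^{-1/2}$. ∎

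For $g\in\mathcal C$, let $G_g$ be the group of product unitaries $U=\bigotimes_{i\in\underline g}U_i$ with $U\psi=\psi$. Each such $U$ has well-defined *components* $[U_i]\in\mathrm{PU}(\mathcal H_i)$.

**Proposition 5.4.** *Let $g\in\mathcal C$, and let $i,j\in\underline g$ be distinct.*

1. *The group $G_g$ has order $d$, and $P_{\underline g}=d^{-1}\sum_{U\in G_g}U$.*
2. *The homomorphism $U\mapsto[U_i]$ is injective.*
3. *The image of $G_g$ in $\mathrm{PU}(\mathcal H_i)\times\mathrm{PU}(\mathcal H_j)$ depends only on $(g_i,g_j)$.*

*Proof.* Put $R=dP_{\underline g}$. Then $\langle\psi,X\psi\rangle=\tau(RX)$ for every operator $X$ on $\underline g$, and $\tau(R^2)=d$.

Let $T\subset\underline g$ have one or two elements, put $K=\underline g\setminus T$, and define

$$\mathcal A_T=\{a\in\operatorname{End}(\mathcal H_T):a\psi\in\mathcal E_K\}.$$

This is a unital algebra: if $a\psi=b\psi$ and $a'\psi=b'\psi$ with $b,b'$ acting on $K$, then $aa'\psi=b'b\psi$.

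Choose a $\tau$-orthonormal basis $(a_\alpha)$ of $\mathcal A_T$, and operators $b_\alpha$ on $K$ with $b_\alpha\psi=a_\alpha\psi$. By (5.1), the $b_\alpha$ are orthonormal as well. For any $a$ on $T$ and $b$ on $K$, the inner product of $a\otimes b^\dagger$ with $R$ is $\langle a\psi,b\psi\rangle$. By Lemma 5.2, $e_Te_K$ is the projection onto $\mathcal A_T\psi$. Together these facts give

$$R=\sum_\alpha a_\alpha\otimes b_\alpha^\dagger. \tag{5.2}$$

Taking norms shows that $\dim\mathcal A_T=d$. Since $R$ is Hermitian, $\mathcal A_T$ is closed under adjoints.

Now regard $d^{-1/2}R$ as a unit vector in $\bigotimes_{l\in\underline g}\operatorname{End}(\mathcal H_l)$. By (5.2), it satisfies the hypothesis of Lemma 5.3. Thus

$$R=\sum_{\gamma=1}^dU(\gamma),\qquad U(\gamma)=\bigotimes_{l\in\underline g}U_l(\gamma),$$

with $\tau$-orthonormal families $(U_l(\gamma))_\gamma$.

Take $T=\{i,j\}$. The operators $U_i(\gamma)\otimes U_j(\gamma)$ form an orthonormal basis of $\mathcal A_T$. Their multiples are the only product operators in $\mathcal A_T$, because every other linear combination has Schmidt rank at least two. In particular, one basis element is a multiple of $\mathbb 1$.

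The product operator $U_i(\gamma)^\dagger U_i(\gamma)\otimes U_j(\gamma)^\dagger U_j(\gamma)$ lies in $\mathcal A_T$ and has normalized trace one. It is not orthogonal to $\mathbb 1$, so it equals $\mathbb 1$. Hence all $U_l(\gamma)$ are unitary. Since $\langle\psi,U(\gamma)\psi\rangle=\tau(RU(\gamma))=1$, we get $U(\gamma)\in G_g$.

Conversely, let $U\in G_g$. Then $U_i\otimes U_j\in\mathcal A_T$, so $UU(\gamma)^{-1}$ acts only on $K$ for some $\gamma$. This operator fixes $\psi$, so it is $\mathbb 1$ by (5.1). This proves assertion 1. Assertion 2 follows from the orthogonality of the $U_i(\gamma)$.

The image in assertion 3 consists of the classes of the nonzero product operators in $\mathcal A_T$. By the first part of Lemma 5.2 and by (R3), $\mathcal A_T$ depends only on $(g_i,g_j)$. ∎

## 5.3 Recovering the Phase Space

The groups $G_g$ can now be glued together. The commutator argument in the next proof is of the kind used for locality-preserving logical gates in [15].

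**Proposition 5.5.** *We have $d=p^k$ for some $k$. With $G=\mathbb F_p^k$, there are homomorphisms $\iota_i:\mathbb F_p^2\otimes G\to\mathrm{PU}(\mathcal H_i)$ and, for each $g\in\mathcal C$, an isomorphism $U^g:G\to G_g$, such that the components of $U^g(\gamma)$ are $\iota_i(g_i\otimes\gamma)$.*

*Proof.* *A common group.* Call a pair $x=(i,a)$ with $0\ne a\in\mathbb F_p^2$ a *letter*, and say that $g$ contains $x$ if $g_i=a$.

The image $G_x$ of $G_g$ in $\mathrm{PU}(\mathcal H_i)$ is the same for all $g\in\mathcal C$ containing $x$. Indeed, given two such circuits, (R1) provides a third that contains $x$ and shares a further letter with each of them, and Proposition 5.4 applies.

For letters $x,y$ at different sites, Proposition 5.4 gives a canonical isomorphism $\varphi_{yx}:G_x\to G_y$, with inverse $\varphi_{xy}$. Three letters at distinct sites lie on a common circuit, so $\varphi_{zy}\varphi_{yx}=\varphi_{zx}$.

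Fix a letter $o$ at site $1$ and put $G=G_o$. For $x$ away from site $1$, put $\iota_x=\varphi_{xo}$. For $x$ at site $1$, put $\iota_x=\varphi_{xy}\iota_y$, where $y$ is any letter away from site $1$. Two choices of $y$ at different sites give the same map by the composition rule. Two choices at the same site can be compared through a third.

Then $\varphi_{yx}\iota_x=\iota_y$ whenever $x$ and $y$ are at different sites. Write $\iota_i(a,\gamma)=\iota_{(i,a)}(\gamma)$ and $\iota_i(0,\gamma)=1$. We obtain isomorphisms $U^g:G\to G_g$ with components $\iota_i(g_i,\gamma)$.

*Commutativity.* Given nonzero $a$ and $b$, choose adjacent $g,h\in\mathcal C$ with $g_i=a$ and $h_i=b$. The group commutator of $U^g(\gamma)$ and $U^h(\gamma')$ fixes $\psi$ and acts only on $\underline g\cap\underline h$. By (5.1), it is $\mathbb 1$. So $\iota_i(a,\gamma)$ and $\iota_i(b,\gamma')$ commute in $\mathrm{PU}(\mathcal H_i)$. The case $a=b$ shows that $G$ is abelian.

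*Additivity.* Let $a\ne0$ and let $b$ be arbitrary. Choose $g\in\mathcal C$ with $g_i=a$, and two further sites $j,l\in\underline g$. Take $h$ from (R2) with

$$h_i=b,\qquad h_j=0,\qquad h_l=-g_l.$$

Put $f=g+h\in\mathcal C$ and $Y=\underline g\cup\underline h$, and pick a site $n\in\underline h\setminus\underline g$.

Since $G_g=G_{-g}$, the letters $(l,g_l)$ and $(l,h_l)$ have the same group. So for each $\gamma$ there is a $\gamma'$ such that $X=U^g(\gamma)U^h(\gamma')$ has trivial component at $l$. As $X$ fixes $\psi$, we have $XP_{Y-l}=P_{Y-l}$.

The space $L_{Y-l}$ is spanned by $f$. Hence $\underline f$ and $(Y-l)\setminus\underline f$ form a modular pair, and Lemma 2.1 gives $P_{Y-l}=P_{\underline f}\otimes\mathbb 1$. The factor of $X$ outside $\underline f$ is therefore a scalar. Thus $X=U^f(\gamma'')$ for some $\gamma''$.

The component at $j$ shows that $\gamma''=\gamma$, and the component at $n$ shows that $\gamma''=\gamma'$. The component at $i$ then gives

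$$\iota_i(a,\gamma)\,\iota_i(b,\gamma)=\iota_i(a+b,\gamma).$$

So $\iota_i$ is a homomorphism in each argument. In particular, $\iota_i(a,\gamma)^p=\iota_i(pa,\gamma)=1$, and $G$ has exponent $p$. Therefore $G\cong\mathbb F_p^k$, and $\iota_i$ factors through the tensor product. ∎

**Proposition 5.6.** *Each projective representation $\iota_i$ is irreducible. Its commutator form is $\omega\otimes B$, where $B$ is a nondegenerate symmetric bilinear form on $G$ that does not depend on $i$.*

*Proof.* Representatives of $\iota_i(x)$ and $\iota_i(y)$ commute up to a phase $\zeta^{\beta_i(x,y)}$, where $\beta_i$ is an alternating $\mathbb F_p$-bilinear form. Fix $\gamma,\gamma'\in G$, and define $2\times2$ matrices $M_i$ by

$$\beta_i(a\otimes\gamma,b\otimes\gamma')=\omega(M_ia,b).$$

For $g,h\in\mathcal C$, the operators $U^g(\gamma)$ and $U^h(\gamma')$ commute up to a phase. Both fix $\psi$, so they commute. With $M=\bigoplus_iM_i$, this says that $\omega(Mg,h)=0$.

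As $\mathcal C$ spans $L$, we get $Mg\in L^\omega=L$. This word is supported in $\underline g$, so $Mg=c_gg$ for a scalar $c_g$. Any single letter of $g$ determines $c_g$. By (R1), all $c_g$ are therefore equal, and $M$ is a scalar, which we call $B(\gamma,\gamma')$. Thus $\beta_i=\omega\otimes B$. The form $B$ is symmetric because $\beta_i$ and $\omega$ are antisymmetric.

For irreducibility, let $X\in\operatorname{End}(\mathcal H_i)$ commute with all representatives of $\iota_i$. Choose adjacent $g,h\in\mathcal C$ with $g_i,h_i$ linearly independent, and put $Y=\underline g\cup\underline h$. By Lemma 2.1 and Proposition 5.4, $X$ commutes with $P_Y=P_{\underline g}P_{\underline h}$.

On the other hand, $v(Y^c+i)=v(Y-i)=v(Y^c)+1$. So the marginal on $Y^c+i$ is the product of $\rho_{Y^c}$ and a maximally mixed state. In a Schmidt basis for the cut $Y|Y^c$, this reads $P_YXP_Y=\tau(X)P_Y$. Hence $X\psi=\tau(X)\psi$, and $X$ is a scalar by (5.1).

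By irreducibility, the $d^2$ representatives span $\operatorname{End}(\mathcal H_i)$, so they are linearly independent. A nonzero element of the radical of $\beta_i$ would be represented by a scalar, which is impossible. Thus $B$ is nondegenerate. ∎

## 5.4 Classification

**Theorem 5.7.** *Let $p$ be prime, and let $L\subset(\mathbb F_p^2)^N$ be a rich Lagrangian. Let $\psi$ be a pure state of $N$ finite-dimensional systems, and let $t>0$. The following are equivalent.*

1. *The entropy vector of $\psi$ is $t\,v_L$.*
2. *We have $t=k\log p$ for a positive integer $k$, and $\psi$ is equivalent to $\psi_{L,B}$ for a nondegenerate symmetric bilinear form $B$ on $\mathbb F_p^k$.*

*Moreover, $\psi_{L,B}$ and $\psi_{L,B'}$ are equivalent if and only if $B$ and $B'$ are isometric.*

*Proof.* Statement 2 implies statement 1 by (2.2).

Assume statement 1. Propositions 4.3 and 5.5 give $t=k\log p$. By Proposition 5.6 and the Stone–von Neumann theorem, local unitaries turn each $\iota_i$ into the Weyl representation for $\omega\otimes B$. Then $\psi$ is an eigenvector of $W(g\otimes\gamma)$ for all $g\in\mathcal C$ and $\gamma\in G$. The vectors $g\otimes\gamma$ span $L\otimes G$, so $\psi$ is equivalent to $\psi_{L,B}$.

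Isometric forms give equivalent states by construction. Conversely, suppose that $\bigotimes_iu_i$ maps $\psi_{L,B}$ to $\psi_{L,B'}$. For either state, the group $G_g$ has order $p^k$, so it consists of phase multiples of the Weyl operators $W(g\otimes\gamma)$. Conjugation therefore induces an isomorphism $\theta_g:G\to G'$ with

$$u_iW(g_i\otimes\gamma)u_i^\dagger\ \propto\ W'(g_i\otimes\theta_g\gamma).$$

Any single letter of $g$ determines $\theta_g$. By (R1), $\theta_g=\theta$ does not depend on $g$. Comparing commutators at one site gives $B'(\theta\gamma,\theta\gamma')=B(\gamma,\gamma')$. ∎

**Corollary 5.8.** *Let $L$ be rich and $k\ge1$. Up to equivalence, exactly one finite-dimensional pure state has entropy vector $(k\log p)\,v_L$ if $p=2$ and $k$ is odd. In all other cases there are exactly two. In particular, for $p=2$ the entropies of $\psi_L$ determine it up to equivalence.*

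*Proof.* For odd $p$, nondegenerate symmetric forms of rank $k$ are classified by their discriminant modulo squares. Over $\mathbb F_2$, such a form either has an orthonormal basis or is alternating. The alternating forms make up one class, which occurs exactly in even rank [17]. ∎

Tensor products of states correspond to orthogonal sums of forms. For example, let $p=2$ and let $H$ be the alternating form of rank two. For rich $L$, the states $\psi_{L,H}$ and $\psi_L^{\otimes2}$ are inequivalent, but they become equivalent after tensoring with $\psi_L$.

The *cut-rank function* of a graph assigns to a vertex set $I$ the $\mathbb F_2$-rank of the $I\times I^c$ block of its adjacency matrix $\Gamma$. It equals $v_L$ for $L=\{(x,\Gamma x):x\in\mathbb F_2^N\}$. In general it does not determine the graph up to local complementation [10].

**Corollary 5.9.** *For large $N$, all but a fraction $3\cdot2^{-N/4}$ of the graphs on $[N]$ have the following property: every graph on $[N]$ with the same cut-rank function is obtained from the given one by local complementations.*

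*Proof.* The Lagrangians $\{(x,\Gamma x)\}$ with $\Gamma$ symmetric make up a fraction $\prod_{i=1}^N(1+2^{-i})^{-1}>1/3$ of all Lagrangians. Changing the diagonal of $\Gamma$ is a local symplectic map, and such maps preserve richness. By Theorem 3.5, it therefore suffices to treat graphs whose Lagrangian $L$ is rich.

Suppose that $v_{L'}=v_L$, and apply Proposition 5.5 to $\psi=\psi_{L'}$. For $g\in\mathcal C$, the group $G_g$ has order two, so it consists of the Pauli stabilizers belonging to $L'_{\underline g}$. Hence each $\iota_i$ is an invertible linear map from $\mathbb F_2^2$ to the Pauli group modulo phases, and together these maps carry $L$ onto $L'$.

Since $\mathrm{GL}_2(\mathbb F_2)=\mathrm{Sp}_2(\mathbb F_2)$, the two states are locally Clifford equivalent. Two graph states are locally Clifford equivalent exactly when their graphs are related by local complementations [16]. ∎

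# 6 Summary and Open Questions

For a fixed prime local dimension and sufficiently many parties, we have shown the following for almost all pure stabilizer states.

- The entropy vector spans an extremal ray of the quantum entropy cone.
- The only points of this ray attained in finite dimensions are the nonnegative integer multiples of that vector.
- Every pure state attaining a nonzero point is equivalent to a stabilizer state, and is classified by one symmetric bilinear form.

Several questions remain open.

- What is the least number of qubits admitting a rich Lagrangian, and are there explicit infinite families?
- Our theorem concerns exact entropies. Does an approximate version hold with constants that are independent of the local dimensions and polynomial in $N$?
- Does the classification extend to typical stabilizer states over $\mathbb Z_{p^2}$, with bilinear forms over that ring?

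# References

1. C. Majenz, *Constraints on Multipartite Quantum Entropies*, Master's thesis, Freiburg (2014), arXiv:1810.12845.
2. N. Pippenger, The inequalities of quantum information theory, IEEE Trans. Inf. Theory 49 (2003), 773–789.
3. D. Gross and M. Walter, Stabilizer information inequalities from phase space distributions, arXiv:1302.6990.
4. N. Linden, F. Matúš, M. B. Ruskai and A. Winter, The quantum entropy cone of stabiliser states, arXiv:1302.5453.
5. M. Christandl, B. Durhuus and L. H. Wolff, Tip of the quantum entropy cone, Phys. Rev. Lett. 131 (2023), 240201.
6. X. Song and R. Cao, Arithmetic of qudit dimensions governs erasure correction on the Fano plane and stabilizer-state entanglement, arXiv:2610.18905.
7. S. A. Rather, N. Ramadas, V. Kodiyalam and A. Lakshminarayan, Absolutely maximally entangled state equivalence and the construction of infinite quantum solutions to the problem of 36 officers of Euler, Phys. Rev. A 108 (2023), 032412.
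8. X. Wu, Y. Yang, Y. Wang, Q. Wen, S. Qin and F. Gao, Determination of stabilizer states, arXiv:1503.05421.
9. M. Van den Nest, J. Dehaene and B. De Moor, On local unitary versus local Clifford equivalence of stabilizer states, arXiv:quant-ph/0411115. This builds on E. M. Rains, Quantum codes of minimum distance two, IEEE Trans. Inf. Theory 45 (1999), 266–271.
10. D. G. Fon-Der-Flaass, Local complementations of simple and directed graphs, in *Discrete Analysis and Operations Research*, Kluwer (1996). See also N. Claudet and S. Perdrix, Covering a graph with minimal local sets, arXiv:2402.10678.
11. H. Q. Nguyen, Semimodular functions and combinatorial geometries, Trans. Amer. Math. Soc. 238 (1978), 355–383.
12. F. Matúš, Matroid representations by partitions, Discrete Math. 203 (1999), 169–194.
13. P. Hayden, R. Jozsa, D. Petz and A. Winter, Structure of states which satisfy strong subadditivity of quantum entropy with equality, Commun. Math. Phys. 246 (2004), 359–374.
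14. N. Linden and A. Winter, A new inequality for the von Neumann entropy, Commun. Math. Phys. 259 (2005), 129–138.
15. S. Bravyi and R. König, Classification of topologically protected gates for local stabilizer codes, Phys. Rev. Lett. 110 (2013), 170503.
16. M. Van den Nest, J. Dehaene and B. De Moor, Graphical description of the action of local Clifford transformations on graph states, Phys. Rev. A 69 (2004), 022316.
17. J. Milnor and D. Husemoller, *Symmetric Bilinear Forms*, Springer (1973).
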